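# A short proof of the fixed-point theorem for binary safety critics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety critic tells a learning agent which actions allow it to avoid failure forever. Without discounting, the Bellman equation of such a critic can have many solutions, so one must know what an arbitrary solution guarantees. Castellano, Min, Bazerque and Mallada settled this for binary critics: the region that a solution declares safe is control invariant, free of failures, and impossible to enter from outside. We give a short, direct proof of their theorem in full. The smallest value of the critic at the current state cannot decrease during an episode, and it stays at zero while the agent takes actions labelled safe. Both facts are read from a single line, and no auxiliary result is needed.

## I. Introduction

Reinforcement learning on physical systems must account for failures that cannot be undone. One way to do so is to train a *safety critic*, a function of state and action that predicts whether failure can still be avoided. The natural Bellman operator for this task is not a contraction. Discounting makes it one [1], but also changes the function being learned, and the discounted critic may approve states from which failure is certain [2].

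Castellano, Min, Bazerque and Mallada [3] keep the undiscounted operator and work with critics valued in $\{0,1\}$. Their main theorem shows that every fixed point, apart from the one that rejects all actions, yields a nonempty safe region together with a family of policies that never leave it. Moreover, no state outside the region can reach it. Their proof rewrites the operator in a lemma and then gives three arguments by contradiction, one each for invariance, safety and unreachability.

*Contributions of this note.* The theorem is due to [3]. Our contribution is a simpler proof.

- **One relation for all three conclusions.** If $\tilde b$ is a fixed point and $v(s)=\min_a\tilde b(s,a)$, then every step of every episode satisfies
$$v(s_k)\le \tilde b(s_k,a_k)=v(s_{k+1}).$$
Comparing the two ends gives unreachability, and the equality gives invariance. Safety then needs no argument about trajectories, since $v=1$ at every failure state (Theorem 1).

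- **The exact role of termination.** In the model of [3], a failure ends the episode. We show that only unreachability depends on this rule, and determine when it survives without it (Proposition 1). The proof of the theorem does not use this result.

## II. Problem Formulation

*Environment.* We use the model of [3]. It has a state space $\mathcal S$, a finite nonempty action set $\mathcal A$, deterministic dynamics $F:\mathcal S\times\mathcal A\to\mathcal S$, and a failure set $\mathcal G\subseteq\mathcal S$ with indicator $i(s)=\mathbf 1\{s\in\mathcal G\}$. An episode stops as soon as its state lies in $\mathcal G$, and otherwise continues forever. In [3] the space $\mathcal S$ is continuous and compact; here it may be any set.

*Policies.* A policy $\pi$ assigns to each state $s$ a probability distribution $\pi(\cdot|s)$ on $\mathcal A$. An *episode of $\pi$* is a sequence $s_0,a_0,s_1,a_1,\dots$, stopped as above, each step of which satisfies
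$$s_k\notin\mathcal G,\qquad \pi(a_k|s_k)>0,\qquad s_{k+1}=F(s_k,a_k).\tag{1}$$

**Definition 1 (Reachable sets).** For $t\ge0$, the set $\mathcal F_t^\pi(s_0)$ consists of the states occupied with positive probability at time $t$ when $\pi$ is run from $s_0$.

There are finitely many action sequences of length $t$, and the probability of each is a product of factors $\pi(a_k|s_k)$. Hence $\mathcal F_t^\pi(s_0)$ is exactly the set of states $s_t$ occurring in episodes of $\pi$ from $s_0$.

*Binary Bellman operator.* A binary critic is a map $b:\mathcal S\times\mathcal A\to\{0,1\}$, where $0$ means safe and $1$ means unsafe. The operator of [3] is
$$(\mathcal Tb)(s,a)=i(s)+\big(1-i(s)\big)\min_{a'\in\mathcal A}b\big(F(s,a),a'\big).\tag{2}$$

### A. Closely Related Work

*The original proof.* The closest argument is the one in the appendix of [3], and we know of no other published proof of the whole theorem. Its last step already contains our one-step relation, inside a contradiction and for unreachability alone. The use of a minimizing policy also comes from there. The simplification consists in letting that relation carry the entire proof.

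*Invariant sets and safety certificates.* It is classical that control invariance can be checked one step at a time, and that an invariant set disjoint from the failure set is safe [4], [5]. Li, Hu, Yang and Liu [6, Thm. 1] give a version for action-value functions. They assume two one-step conditions and deduce safety by recursion, much as we do for parts (i) and (iii) below. Theiler and Kantaros [2] study certificates defined by a Bellman inequality. In the binary setting, these undiscounted conditions amount to $b\ge\mathcal Tb$, which does not imply part (ii); see Example 1.

*Monotonicity along trajectories.* In stochastic control, a solution of a cost-minimizing Bellman equation gives a submartingale under every policy and a martingale under minimizing policies. This idea goes back at least to Dubins and Savage [7] and Davis and Varaiya [8]. Our argument is a deterministic, two-valued instance of it, although it invokes none of their results.

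## III. Monotone characterization of safety

We first recall the property that a region declared safe should have.

**Definition 2 (Control invariant safe set [3]).** A policy $\pi$ *renders* a set $\mathcal C\subseteq\mathcal S$ *control invariant safe (CIS)* if, for all $s_0\in\mathcal C$ and $t\ge0$,
$$\mathcal F_t^\pi(s_0)\subseteq\mathcal C\qquad\text{and}\qquad\mathcal F_t^\pi(s_0)\cap\mathcal G=\emptyset.$$
The set $\mathcal C$ is CIS if some policy renders it so.

**Theorem 1 (Safe regions of fixed points [3, Thm. 1]).** *Let $\tilde b$ be a binary critic with $\tilde b=\mathcal T\tilde b$, and let $\mathcal C=\{s\in\mathcal S:\min_a\tilde b(s,a)=0\}$. Then:*

*(i) The set $\mathcal C$ is CIS.*

*(ii) For every $s_0\notin\mathcal C$, every policy $\pi$ and every $t\ge0$, we have $\mathcal F_t^\pi(s_0)\cap\mathcal C=\emptyset$.*

*(iii) The set $\mathcal C$ is rendered CIS by every policy $\pi$ such that*
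$$\pi(a|s)=0\quad\text{whenever } s\in\mathcal C\text{ and }\tilde b(s,a)=1.\tag{3}$$

*Proof:* Appendix A gives the complete argument. $\square$

The statement in [3] sets aside the spurious fixed point $\tilde b\equiv1$. That is the case $\mathcal C=\emptyset$, which needs no separate treatment here.

*Where the saving comes from.* The original proof uses one formula for the operator, valid both on and off $\mathcal G$, and carries the term $i(s)$ through three calculations. To prove safety, it takes a hypothetical transition into $\mathcal G$, expands the Bellman equation twice, and exchanges a minimum with a maximum. We instead read (2) once on $\mathcal G$ and once off it. The first reading gives $\mathcal C\cap\mathcal G=\emptyset$, which makes the safety calculation unnecessary. The second gives the relation displayed in the introduction, which replaces the other two calculations. No lemma or argument by contradiction remains.

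The maximality statement of [3] follows as it does there.

**Corollary 1 (Maximality [3, Cor. 1]).** *If a set $\mathcal X\subsetneq\mathcal C$ can be reached from $\mathcal C\setminus\mathcal X$, then no fixed point $b$ of $\mathcal T$ has $\{s:\min_ab(s,a)=0\}=\mathcal X$.*

*Proof:* By part (ii), the set associated with a fixed point cannot be reached from its complement. $\square$

*If episodes continue after failure.* Termination is part of the model of [3], whose proof of (ii) likewise considers only steps from states with $i(s)=0$. The next result describes what happens without it.

**Proposition 1 (Role of termination).** *Suppose that episodes keep following $F$ after a failure, so that the condition $s_k\notin\mathcal G$ is removed from (1). Then parts (i) and (iii) of Theorem 1 still hold. Part (ii) holds if and only if $F(\mathcal G\times\mathcal A)\cap\mathcal C=\emptyset$. In particular, the whole theorem holds when $\mathcal G$ is absorbing.*

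*Proof:* This is shown in Appendix B. $\square$

**Example 1.** Take $\mathcal S=[0,1]$, a single action, $F\equiv0$ and $\mathcal G=\{1\}$.

- The critic $\tilde b(s,a)=i(s)$ is a fixed point with $\mathcal C=[0,1)$. Since $F$ sends $1$ into $\mathcal C$, part (ii) would be false without termination.
- The critic $b(s,a)=\mathbf 1\{s\ne0\}$ satisfies $b\ge i=\mathcal Tb$, yet its safe region $\{0\}$ is reached from $1/2$. So the Bellman inequality does not suffice for part (ii), even with termination.

## IV. Conclusion

A fixed point of the binary Bellman operator assigns one bit to each state. The bit equals $1$ at failures, never drops from $1$ to $0$ during an episode, and stays at $0$ under actions labelled safe. These facts are immediate from the definition of the operator, and together they give the full theorem of [3].

## Appendix

### A. Proof of Theorem 1

Put $v(s)=\min_a\tilde b(s,a)$, so that $\mathcal C=\{v=0\}$. On $\mathcal G$, the equation $\tilde b=\mathcal T\tilde b$ reads $\tilde b(s,a)=1$, so $\mathcal C\cap\mathcal G=\emptyset$. Off $\mathcal G$, it reads $\tilde b(s,a)=v(F(s,a))$, so every step of every episode satisfies
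$$v(s_k)\le\tilde b(s_k,a_k)=v(s_{k+1}).\tag{4}$$

*Part (ii).* By (4), $v$ never decreases. An episode that starts with $v=1$ therefore never meets $\mathcal C$.

*Part (iii).* Under (3), the middle term of (4) is $0$ whenever $s_k\in\mathcal C$, and then $s_{k+1}\in\mathcal C$. By induction, an episode that starts in $\mathcal C$ stays in $\mathcal C$, and so avoids $\mathcal G$.

*Part (i).* A policy that always plays a minimizer of $\tilde b(s,\cdot)$ satisfies (3), so part (iii) applies to it. $\square$

### B. Proof of Proposition 1

The operator is unchanged, so $\mathcal C\cap\mathcal G=\emptyset$, and (4) holds at every step with $s_k\notin\mathcal G$. The proofs of (iii) and (i) use only steps from $\mathcal C$, so they remain valid.

If $F(\mathcal G\times\mathcal A)\cap\mathcal C=\emptyset$, then every step from $\mathcal G$ has $v(s_{k+1})=1$. Thus $v$ still never decreases, and (ii) follows. Conversely, take $s_0\in\mathcal G$ and $a\in\mathcal A$. Since $s_0\notin\mathcal C$, part (ii) with $t=1$ and the policy that always plays $a$ gives $F(s_0,a)\notin\mathcal C$.

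Finally, if $\mathcal G$ is absorbing, then $F(\mathcal G\times\mathcal A)$ lies in $\mathcal G$ and is therefore disjoint from $\mathcal C$. $\square$
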